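\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\HH}[1]{\ensuremath{\mathcal{H}^{2c}_{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{Asymptotically Tight Bounds on the Resolution Reducibility of 2-Connected Horn Fragments Modulo Variable Unification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study when a 2-connected second-order definite clause of arity at most $a$ follows from two shorter clauses of the same kind by one step of resolution with factoring, modulo variable unification.
Tourret and Cropper showed that for $a=2$ this holds for every clause with more than two body literals, and left $a\geq3$ open.
We show that the largest body size of a clause for which it fails is finite for every $a$, equals $5$ for $a=3$, and is $\kappa a+O(\sqrt{a\log a})$, where $\kappa=1+\bigl(1+\sqrt{2\sqrt2-1}\bigr)/\sqrt2\approx2.663$.
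The triadic result proves their conjecture and shows that it is best possible for this inference rule.
\end{abstract}

\section{Introduction}

A clause is \emph{2-connected} if its literals are linked by shared variables and each term variable occurs in at least two literals.
It is \emph{reducible} if it can be inferred from two shorter 2-connected clauses that obey the same arity bound.
The arity bound is the obstacle: cutting a clause in two leaves variables that occur only once, and the literal resolved upon can hold only a few of them.
For example, Tourret and Cropper \cite{tc19} proved that SLD-resolution cannot reduce the dyadic clause
\[
P_0(x_1,x_2)\leftarrow P_1(x_1,x_3),P_2(x_1,x_4),P_3(x_2,x_3),P_4(x_2,x_4),P_5(x_3,x_4).
\]
Standard resolution can reduce it, because it allows factoring. One choice of premises is
\begin{align*}
P_0(x_1,x_2)&\leftarrow P_1(x_1,x_3),P_2(x_1,x_4),P_3(x_2,x_3),Q(x_4)\\
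Q'(y_4)&\leftarrow P_4(y_2,y_4),P_4'(y_2,y_4),P_5(y_3,y_4),P_5'(y_3,y_4).
\end{align*}
We resolve on $Q$, factor the repeated literals, and unify $y_2,y_3$ with $x_2,x_3$.
Repeating a literal supplies the missing variable occurrences, but it also lengthens the premise.
In this paper we determine how far this trade-off can be pushed.

\subsection{Motivation}

Second-order Horn clauses serve as rule templates in Inductive Logic Programming (ILP), where one wants a few short templates from which all others can be recovered \cite{cm14,ct18}.
Let $\beta(a)$ be the largest body size of a 2-connected clause of arity at most $a$ that standard resolution cannot reduce.
As in \cite{tc19}, inferences are taken modulo variable unification.
Then $\beta(a)$ is the template size needed to build every such clause by steps whose premises are shorter than their conclusions.

Tourret and Cropper proved that $\beta(2)=2$ and $\beta(3)\geq3$.
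They conjectured that the triadic fragment cannot be reduced to body size four, by either SLD-resolution or standard resolution, and they left the reducibility of every arity $a\geq3$ open.
To our knowledge it was not known whether $\beta(3)$ is finite, or whether $\beta(a)$ grows with $a$.

\subsection{Contributions}

For standard resolution modulo variable unification we prove the following.
\begin{itemize}
\item Every arity admits a reduction: $\beta(a)\leq48a+41$ for $a\geq3$ (Sect.~\ref{sec:linear}).
\item Our main result is that $\beta(a)=\kappa a+O(\sqrt{a\log a})$ with $\kappa\approx2.663$. Clauses built from random graphs give the lower bound, and we show that no other clauses do asymptotically better (Sect.~\ref{sec:large}).
\item The triadic value is $\beta(3)=5$. This proves the conjecture of \cite{tc19}, although the clause proposed there as a witness is reducible by standard resolution (Sect.~\ref{sec:three}).
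\end{itemize}
The upper bounds need both features of the inference rule.
There are arbitrarily long irreducible clauses for every $a\geq3$ if factoring is forbidden, and for every $a\geq15$ if only most general unifiers may be applied (Sect.~\ref{sec:weak}).

\section{Related Work}

\subsubsection{Derivation Reduction.}
Cropper and Muggleton \cite{cm14} reduced sets of templates by entailment, and Cropper and Tourret \cite{ct18} replaced entailment by derivability.
The closest work to ours is \cite{tc19}.
We take from it the problem, the method of counting pending variables, and the idea of using a literal twice and factoring the copies.
The later paper \cite{ct20} treats further fragments, including singleton-free clauses.
Its derivations use SLD-resolution without variable unification, so it does not determine $\beta$.

\subsubsection{Rule Decomposition.}
Long rules can be split along a tree decomposition, as is done in answer set programming \cite{bmw16}.
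There the arity of the auxiliary predicates grows with the treewidth.
Here the arity is fixed, and our upper bounds hold at any treewidth.

\subsubsection{Graph Partitions.}
Lemma~\ref{lem:grow} is a variant of the standard argument for the two-part case of the Gy\H{o}ri--Lov\'asz theorem \cite{lovasz}.
We also use Win's theorem on spanning trees \cite{win}, random dominating sets \cite{as16}, and a sampling step in the style of dependent random choice \cite{fs11}.

\section{Problem Statement}

\subsection{Preliminaries}

An \emph{atom} is a predicate variable applied to term variables.
A \emph{clause} is a finite set of literals of which exactly one, the \emph{head}, is positive. The others form the \emph{body}.
Substitutions send term variables to term variables and predicate variables to predicate variables of equal arity.
Unless qualified, ``variable'' means term variable.

A clause is \emph{connected} if, however its literals are divided into two non-empty sets, some variable occurs in both.
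We write $\HH{a,b}$ for the set of connected clauses in which every variable occurs in at least two literals, every literal has arity at most $a$, and the body has at most $b$ literals. We allow $b=\infty$.

\subsection{Reducibility}

The next definition describes resolution with factoring \cite{robinson}, followed by unification of variables.

\begin{definition}[Inference]\label{def:inf}
Let $C_1$ and $C_2$ be clauses with no term or predicate variable in common.
Call the head of $C_2$ and a non-empty set of body literals of $C_1$ the \emph{pivot literals}.
Let $\sigma$ be a substitution that sends all their atoms to one atom, the \emph{pivot}.
We write $C_1,C_2\vdash C$ if $C$ is the set of images under $\sigma$ of the remaining literals of $C_1$ and $C_2$.
\end{definition}

Factoring is unrestricted: the merged literals may come from the same premise or from different ones.

\begin{definition}[Reducibility]
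Fix $a$. A clause $C\in\HH{a,\infty}$ is \emph{reducible} if $C_1,C_2\vdash C$ for some $C_1,C_2\in\HH{a,\infty}$ that both have fewer body literals than $C$.
We let $\beta(a)$ be the supremum of the body sizes of the irreducible clauses in $\HH{a,\infty}$.
\end{definition}

In the terminology of \cite{tc19}, standard resolution reduces $\HH{a,\infty}$ to $\HH{a,b}$ if and only if $b\geq\beta(a)$.
That paper keeps only the most general clauses of each fragment.
This does not affect $\beta$, since generalising a premise preserves an inference, and generalising an irreducible clause within the fragment, at the same size, preserves irreducibility.

Reducibility concerns a single inference. Our lower bounds make no claim about derivations that pass through clauses at least as long as their conclusion.

\section{Graph Encodings}

In this section $C\in\HH{a,\infty}$ has literal set $V$, head $h$, and $n=|V|$ literals.
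A premise that reduces $C$ therefore has at most $n-2$ body literals.

\subsection{A Necessary Condition}

A variable is \emph{pending} in a multiset of literals if it occurs in exactly one member, counted with multiplicity.

\begin{lemma}[Pending Variables]\label{lem:pend}
Suppose that $C_1,C_2\vdash C$ reduces $C$. Let $M_i$ be the multiset of images of the non-pivot literals of $C_i$.
Then $|M_i|\leq n-2$, every literal of $C$ lies in $M_1$ or $M_2$, and at most $a$ variables are pending in $M_1$ or $M_2$.
\end{lemma}
\begin{proof}
The first two claims follow from the definitions.
Let $x$ be pending in $M_i$, and let $y$ be a variable of a non-pivot literal of $C_i$ with $y\sigma=x$.
Then $y$ occurs in a second literal of $C_i$, which must be a pivot literal.
So $x$ occurs in the pivot, whose arity is at most $a$.\qed
\end{proof}

Let $\Gamma$ be a connected graph of maximum degree at most $a$, with at least two vertices.
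The clause $C_\Gamma\in\HH{a,\infty}$ has one variable for each edge and one literal for each vertex.
Each literal has its own predicate variable, and its arguments are the edges at that vertex. Any vertex may serve as the head.
We write $E(U,B)$ for the set of edges between disjoint sets $U$ and $B$.

\begin{corollary}\label{cor:graph}
If $C_\Gamma$ is reducible, there are disjoint sets $B_1,B_2\subseteq V$ and sets $U_i\subseteq V\setminus B_i$ such that
\[
|B_i|\geq2,\qquad |U_i|\geq n-2|B_i|+2,\qquad |E(U_1,B_1)\cup E(U_2,B_2)|\leq a .
\]
\end{corollary}
\begin{proof}
Let $B_i$ and $U_i$ consist of the literals of multiplicity $0$ and $1$ in $M_i$, respectively.
Both $n-|B_i|$ and $2(n-|B_i|)-|U_i|$ are at most $|M_i|\leq n-2$.
Every edge of $E(U_i,B_i)$ is pending in $M_i$.\qed
\end{proof}

\subsection{A Sufficient Condition}

We now return to an arbitrary $C$.
For each variable, arrange the literals containing it in a cyclic order.
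Let $f(u,w)$ be the number of variables in whose order $w$ directly follows $u$, and extend $f$ to sets by summation. Then
\begin{equation}\label{eq:deg}
f(u,u)=0,\qquad f(u,V)=f(V,u)\leq a .
\end{equation}
Put $N(u)=\{w:f(u,w)>0\}$ and $N[u]=N(u)\cup\{u\}$.
Let $G$ be the undirected graph on $V$ that joins each $u$ to the members of $N(u)$. It is connected, and adjacent literals share a variable.

For $K\subseteq V$, let $\partial K$ be the set of variables occurring both in $K$ and in $V\setminus K$.
The cyclic order of such a variable leaves $K$ at least once, so $f(K,V\setminus K)\geq|\partial K|$.

\begin{definition}[Split]
A \emph{split} is a partition of $V$ into non-empty sets $A,B$, with sets $U\subseteq A$ and $U'\subseteq B$ such that
\[
h\in U,\qquad 2|A|-|U|\leq n-2,\qquad 2|B|-|U'|\leq n-2 .
\]
A variable is \emph{exposed} if it occurs in a literal of $U$ and in no other literal of $A$, or in a literal of $U'$ and in no other literal of $B$.
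The \emph{parts} of the split are the components of $G[A]$ and of $G[B]$.
\end{definition}

Every exposed variable lies in $\partial A$ and is counted by $f(U,B)$ or $f(U',A)$.
Since $G$ is connected, every part contains a variable of $\partial A$.

\begin{lemma}[Splitting]\label{lem:split}
Given a split, suppose that some $S\subseteq\partial A$ with $|S|\leq a$ contains all exposed variables and a variable from every part. Then $C$ is reducible.
In particular, $C$ is reducible if
\[
f(U,B)+f(U',A)+(\text{number of parts})\leq a .
\]
\end{lemma}
\begin{proof}
Let $Q(S)$ be a new atom whose arguments are the variables of $S$.
Form $C_1$ from one copy of each literal of $U$, two copies of each literal of $A\setminus U$, and the body literal $Q(S)$.
Form $C_2$ in the same way from $B$ and $U'$, with head $Q(S)$.
Give every copy its own predicate variable.

The body sizes are $2|A|-|U|$ and $2|B|-|U'|$.
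In each clause every variable occurs in two literals, because $S\subseteq\partial A$ contains the exposed variables.
Each part shares a variable with $Q(S)$, so both clauses are connected.
Rename the clauses apart. The substitution that undoes the renaming and restores the original predicate variables shows that $C_1,C_2\vdash C$.\qed
\end{proof}

\subsection{Structure of Irreducible Clauses}

\begin{lemma}[Cuts]\label{lem:cut}
Let $C$ be irreducible and $n\geq4$. Then:
\begin{enumerate}
\item $|\partial K|>a$ whenever $2\leq|K|\leq n-2$;
\item $G$ has no cut vertex;
\item $G-P$ has at most $2|P|+1$ components for every $P\subseteq V$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (1) fails, apply Lemma~\ref{lem:split} with $\{A,B\}=\{K,V\setminus K\}$, $U=A$, $U'=B$ and $S=\partial K$.

If $G-z$ is disconnected, some union $K$ of one or two of its components has $2\leq|K|\leq n-2$. Then $|\partial K|\leq f(K,z)\leq a$, contrary to (1).

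If $P\neq\emptyset$ and $G-P$ has at least $2|P|+2$ components, form $|P|+1$ disjoint pairs of them.
By (1), the union $K$ of each pair has $f(K,P)>a$. This contradicts $f(V,P)\leq a|P|$.\qed
\end{proof}

\begin{lemma}[Growth]\label{lem:grow}
Suppose that $G$ has no cut vertex. Let $A,R\subseteq V$ be disjoint and non-empty, with every component of $G-A$ meeting $R$.
Call $z\notin A\cup R$ a \emph{candidate} if it has a neighbour in $A$.
If there is a candidate, then there is a candidate $z$ such that every component of $G-A-z$ meets $R$.
\end{lemma}
\begin{proof}
Let $D(z)$ be the union of the components of $G-A-z$ that miss $R$. Choose a candidate $z$ minimising $|D(z)|$, and suppose that $D(z)\neq\emptyset$.
Since $G-z$ is connected, some $z'\in D(z)$ has a neighbour in $A$ and is thus a candidate.
In $G-A$, a path can enter or leave $D(z)$ only through $z$.
Hence every vertex of $G-A$ outside $D(z)$ has a path to $R$ that avoids $D(z)$.
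So $D(z')\subseteq D(z)\setminus\{z'\}$, a contradiction.\qed
\end{proof}

\section{The Fragment $\HH{a,\infty}$ is Reducible to $\HH{a,48a+41}$}
\label{sec:linear}

Cutting a clause in half and repeating every literal gives premises that are only slightly too long.
It therefore suffices to find a few literals that need not be repeated, while keeping the number of parts small.

\begin{theorem}[Reducibility for Every Arity]\label{th:linear}
For every $a\geq3$, $\beta(a)\leq48a+41$.
\end{theorem}
\begin{proof}
Suppose that $C$ is irreducible and $n\geq48a+43$.
Choose $u\in N(h)$ and put $W=N[h]\cup N[u]$. Then $G[W]$ is connected and $2\leq|W|\leq2a+1$.
Let $K$ be a largest component of $G-W$.
By Lemma~\ref{lem:cut} there are at most $4a+2\leq5a$ other components, and each has at most $(n-2)/2$ literals.

We claim that these other components have fewer than $10a+10$ literals in total.
If not, take them in order of decreasing size until their union $B$ first has at least $2a+2$ literals. This uses at most $a$ components.
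Either $B$ is a single component or $|B|<4a+4$, so $2|B|\leq n-2$.
Put $A=V\setminus B$, $U=(A\setminus W)\cup\{h\}$ and $U'=\emptyset$.
Then $2|A|-|U|=|A|+|W|-1\leq n-2$, so this is a split.
No variable is exposed, since $f(U,B)=0$, and $G[A]$ is connected.
One variable of $\partial A$ from each component of $G[B]$ gives a set $S$ as in Lemma~\ref{lem:split}, a contradiction.

Thus $V\setminus K$ has at most $12a+10$ literals, and both it and $K$ induce connected graphs.
Apply Lemma~\ref{lem:grow} repeatedly, with $R$ a single vertex of $K$. Candidates exist because $G$ has no cut vertex.
We obtain $A_0\supseteq W$ with $|A_0|=12a+10$ such that $G[A_0]$ and $G-A_0$ are connected.

By (\ref{eq:deg}), fewer than $3|A_0|$ literals $v$ have $f(v,A_0)>a/3$.
As $n\geq4|A_0|+3$, there are distinct $v_1,v_2,v_3\notin A_0$ with $f(v_i,A_0)\leq a/3$. Put
\[
R=(N[v_1]\cup N[v_2]\cup N[v_3])\setminus A_0,\qquad\text{so that } |R|\leq3a+3 .
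\]
Starting from $A=A_0$, add vertices by Lemma~\ref{lem:grow} until $|A|=\lfloor n/2\rfloor$ or no candidate remains.
Let $B=V\setminus A$ and $U=\{h,u\}$.
In the first case let $U'=\{v_1,v_2,v_3\}$.
In the second let $U'=\{v_1,v_2,v_3\}\cup(B\setminus R)$, so that $2|B|-|U'|=|B|+|R|-3\leq n-2$.
In both cases we have a split with $f(U,B)=0$ and $f(U',A)=\sum_if(v_i,A_0)$.

The graph $G[A]$ is connected. Every component of $G[B]$ meets $R$ and so contains some $v_i$.
For each $i$, put into $S$ the variables counted by $f(v_i,A_0)$ or, if there are none, one variable of $\partial A$ from the component of $v_i$.
Then $|S|\leq3\max(1,a/3)=a$, and $C$ is reducible by Lemma~\ref{lem:split}, a contradiction.\qed
\end{proof}

\section{Reducibility of $\HH{a,\infty}$ for Large $a$}
\label{sec:large}

For independent $X\sim\mathrm{Bin}(1,q)$ and $Y\sim\mathrm{Bin}(3,q)$, let
\[
\zeta(q)=\E\min(X+1,Y)=3q-3q^2+4q^3-2q^4,\qquad g(q)=\zeta(q)-q-\tfrac12 .
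\]
On $[0,\frac12]$ we have
\begin{equation}\label{eq:slope}
g'(q)=1+(1-2q)^3\geq1 .
\end{equation}
So $g$ has a unique root $p_*$ in this interval, and $0.375<p_*<0.376$.
Put $\kappa=1/p_*$. For $r=\kappa-1$ the equation $g(p_*)=0$ becomes $r^4=4r+1$, that is, $(r^2+1)^2=2(r+1)^2$. Hence
\[
\kappa=1+\frac{1+\sqrt{2\sqrt2-1}}{\sqrt2}=2.663\ldots
\]

\subsection{Long Irreducible Clauses}

We use Hoeffding's inequality \cite{hoeffding}: a sum of $m$ independent random variables with values in $[0,L]$ differs from its mean by $t$ or more with probability at most $2\exp(-2t^2/(mL^2))$.

\begin{proposition}[Lower Bound]\label{prop:lower}
$\beta(a)\geq\kappa a-O(\sqrt{a\log a})$.
\end{proposition}
\begin{proof}
Let $a$ be large. Write $t=4\sqrt{n\ln n}$, and take the largest odd $n$ with $p_*n+4t\leq a$.
Then $n=\kappa a-O(\sqrt{a\log a})$ and $a<0.38n$.
Put $q=(a-t)/n$, so that $p_*+3t/n\leq q<0.38$.

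Let $\Gamma$ be the random graph on $n$ vertices in which edges are present independently with probability $q$.
With probability tending to one, $\Gamma$ is connected and has the following properties.
\begin{enumerate}
\item[(a)] Every degree lies between $(n-1)q-t$ and $qn+t=a$.
\item[(b)] Take any distinct $u_0,\dots,u_3$. For each other vertex $w$, let $X_w$ and $Y_w$ count its neighbours in $\{u_0\}$ and in $\{u_1,u_2,u_3\}$. Then $\sum_w\min(X_w+1,Y_w)\geq(n-4)\zeta(q)-t$.
\item[(c)] Take any five vertices. For each other vertex $w$, let $D_w$ count its neighbours among them. Then $\sum_w\max(2-D_w,0)\leq0.48n+t$.
\item[(d)] Any disjoint sets $U,B$ with $|U||B|\geq20n$ have $|E(U,B)|\geq q|U||B|/2$.
\end{enumerate}
Indeed, (a)--(c) concern $O(n^5)$ sums, and each fails with probability at most $2n^{-8}$. In (c) a summand has mean $(1-q)^4(2+3q)<0.48$.
In (d) there are at most $3^n$ pairs, and each fails with probability at most $2\exp(-q^2|U||B|/2)\leq2e^{-1.4n}$.

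Fix such a graph and suppose that $C_\Gamma$ is reducible.
Take the sets of Corollary~\ref{cor:graph} with $|B_1|\leq|B_2|$, so that $2\leq|B_1|\leq(n-1)/2$.
In each of four cases we find more than $a$ edges in $E(U_1,B_1)\cup E(U_2,B_2)$.
\begin{itemize}
\item If $|B_1|<200$, fewer than $400$ vertices lie outside $U_1$. By (a), two vertices of $B_1$ send at least $2((n-1)q-t-400)>a$ edges to $U_1$.
\item If $200\leq|B_1|<0.45n$, then $|U_1|>0.1n$, and (d) gives at least $10qn>a$ edges.
\item If $0.45n\leq|B_1|\leq(n-3)/2$, then $|U_1|\geq5$. By (c), five vertices of $U_1$ send at least $2|B_1|-0.48n-t\geq0.42n-t>a$ edges to $B_1$.
\item Let $|B_1|=(n-1)/2$, so that $|U_1|\geq3$.
Either $B_2=V\setminus B_1$ and $|U_2|\geq1$, or exactly one vertex lies outside $B_1\cup B_2$ and $|U_2|\geq3$.
In both cases we can choose $u_0\in U_2\cap B_1$ and distinct $u_1,u_2,u_3\in U_1$.
With $w$ ranging over the other vertices, the number of edges is at least
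\begin{align*}
\sum_{w\in B_2}X_w+\sum_{w\in B_1}Y_w&\geq\sum_w\min(X_w+1,Y_w)-|B_2|-2\\
&\geq n\zeta(q)-n/2-t-11\\
&=qn+ng(q)-t-11 .
\end{align*}
By (\ref{eq:slope}) we have $ng(q)\geq3t$, so this exceeds $qn+t=a$.
\end{itemize}
Hence $C_\Gamma$ is irreducible. Its body size is $n-1$.\qed
\end{proof}

\subsection{A Matching Upper Bound}

An arbitrary clause may be far from random: two literals may share many variables, a variable may occur in many literals, and the head may be atypical.
We first show that connectedness of the premises costs little. We then choose three body literals that, with the head, need not be repeated.

Throughout this subsection $a$ is sufficiently large and $C$ is irreducible with $n\geq\kappa a$ literals.
By Theorem~\ref{th:linear}, $n\leq49a$. Put
\[
p=a/n\in[\tfrac1{49},p_*],\qquad k=\lceil\sqrt{a\ln a}\rceil .
\]
All implied constants are absolute.
A literal $u\neq h$ is \emph{admissible} if $f(h,u)+f(u,h)\leq k$. At most $1+2a/k=o(k)$ literals are not admissible.

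Given literals $u_1,u_2,u_3$, put $X_w=f(h,w)$ and $Y_w=\sum_if(u_i,w)$, and extend these to sets by summation. Thus $X(V)\leq a$ and $Y(V)\leq3a$.
For a partition $(A,B)$ of $V$ we use the following notation.
\[
\begin{array}{c|c|c|c|c}
&\alpha&U&U'&\cost(A,B)\\\hline
n\text{ odd}&\;(n-1)/2\;&\{h\}&\;\{u_1,u_2,u_3\}\;&\;X(B)+Y(A)\\
n\text{ even}\;&n/2+1&\;\{h,u_1,u_2,u_3\}\;&\emptyset&\;X(B)+Y(B)
\end{array}
\]
If the $u_i$ are distinct body literals, $|A|=\alpha$, $U\subseteq A$ and $U'\subseteq B$, then we have a split whose cost is $f(U,B)+f(U',A)$.
By Lemma~\ref{lem:split}, its cost and its number of parts add up to more than $a$.

We use the following case of Win's theorem.

\begin{theorem}[Win \cite{win}]\label{th:win}
If $G$ is connected and $G-P$ has at most $2|P|+2$ components for every vertex set $P$, then $G$ has a spanning tree of maximum degree at most four.
\end{theorem}

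\begin{lemma}[Cost of Connectedness]\label{lem:cost}
There is an absolute constant $c$ such that $\cost(A,B)>a-ck$ for all distinct admissible $u_1,u_2,u_3$ and all partitions with $|A|=\alpha$.
\end{lemma}
\begin{proof}
Suppose that a partition has $|A|=\alpha+O(k)$ and that $O(k)$ literals outside $U\cup U'$ are marked.
We can \emph{complete} it to a split by $O(k)$ moves, leaving the marked literals in place and adding $O(k)$ to the cost.
First move $U$ into $A$ and $U'$ into $B$. By admissibility this adds at most $3k$.
Then restore $|A|=\alpha$ by moving unmarked literals $w\notin U\cup U'$ with $X_w+Y_w\leq8$.
Both sides contain enough of these, since at most $a/2\leq n/5$ literals have $X_w+Y_w>8$.

Call $u$ \emph{narrow} if $|N(u)|\leq k$. We claim that fewer than $500k$ literals are narrow. Suppose otherwise.
The set $H=\{w:X_w>a/(20k)\}$ has at most $20k$ elements.
A narrow $u$ with $\sum_w\min(X_w,f(u,w))>a/10$ has $f(u,H)>a/20$, and by (\ref{eq:deg}) there are at most $400k$ such literals.
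So there are distinct narrow admissible $u_1,u_2,u_3$ with $\sum_w\min(X_w,Y_w)\leq3a/10$.

By Lemma~\ref{lem:cut} and Theorem~\ref{th:win}, $G$ has a spanning tree $T$ of maximum degree at most four.
Root $T$ and repeatedly detach a minimal rooted subtree with at least $k$ vertices.
This divides $T$ into at most $n/k+1=O(k)$ subtrees with at most $4k$ vertices each.
Distribute them between two sides whose sizes differ by at most $4k$, and name the sides so that $X(B)\leq a/2$.

The function $Y$ vanishes outside $N(u_1)\cup N(u_2)\cup N(u_3)$. Move each of the at most $3k$ literals of this set to the side where it costs less.
The cost is now at most $a/2+3a/10$. Complete the partition to a split.
Each move adds at most four edges of $T$ between the sides, so the split has $O(k)$ parts. Its cost is at most $0.8a+O(k)$.
This contradicts Lemma~\ref{lem:split} and proves the claim.

Now take any triple and partition as in the statement, and let $\rho=(\ln a)/k\leq k/a$.
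Independently put each literal outside $U\cup U'$ into a set $R_A$ with probability $\rho$, into a set $R_B$ with probability $\rho$, and otherwise into neither. Write $R=R_A\cup R_B$.
The expected value of $|R|+X(R)+Y(R)$ is $O(k)$.
The expected number of non-narrow $u$ for which $N(u)$ misses $R_A$ or $R_B$ is at most $2n(1-\rho)^{k-3}=O(1)$.
Fix a choice for which both quantities are $O(k)$.

Move $R_A$ into $A$ and $R_B$ into $B$, mark $R$, and complete the partition.
The cost rises by $O(k)$.
All but $O(k)$ literals have a neighbour in $R$ on their own side, so there are $O(k)$ parts.
By Lemma~\ref{lem:split}, the original cost was greater than $a-O(k)$.\qed
\end{proof}

For an integer $\lambda$ define
\[
Z_\lambda=\begin{cases}
\sum_w\min(X_w+\lambda,Y_w)-\lambda(n-\alpha)&\text{if $n$ is odd,}\\[2pt]
\sum_w\min(\lambda,X_w+Y_w)-\lambda\alpha&\text{if $n$ is even.}
\end{cases}
\]

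\begin{lemma}[Thresholds]\label{lem:thr}
For all distinct admissible $u_1,u_2,u_3$, we have $\max(Z_0,Z_1)>a-ck$ if $n$ is odd, and $\max(Z_1,Z_2)>a-ck$ if $n$ is even.
\end{lemma}
\begin{proof}
Let $n$ be odd. Let $B$ consist of $n-\alpha$ literals with the largest values of $Y_w-X_w$, and let $\lambda$ be the least of these values.
Then $\cost(V\setminus B,B)=Z_\lambda$, so $Z_\lambda>a-ck$.
For $\lambda\leq-1$ we have $Z_\lambda\leq a+\lambda\alpha<0$, and for $\lambda\geq2$ we have $Z_\lambda\leq3a-n<a/2$. Hence $\lambda\in\{0,1\}$.

Let $n$ be even. Let $A$ consist of $\alpha$ literals with the largest values of $X_w+Y_w$, and let $\lambda\geq0$ be the least of these values. The cost is again $Z_\lambda$.
We have $Z_0=0$, and $Z_\lambda\leq4a-3n/2<a/2$ for $\lambda\geq3$. Hence $\lambda\in\{1,2\}$.\qed
\end{proof}

To average these quantities, let $\psi_j(q)=\E\min(j,\mathrm{Bin}(3,q))$. Explicitly,
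\[
\psi_1(q)=1-(1-q)^3,\qquad\psi_2(q)=3q-q^3,\qquad\psi_j(q)=3q\quad(j\geq3).
\]
When the argument is omitted, $\psi_j$ and its derivative $\psi_j'$ are evaluated at $p$.

\begin{lemma}[Averaging]\label{lem:avg}
Choose $u_1,u_2,u_3$ independently and uniformly from a non-empty set $W'\subseteq V$, and let $q_w$ be the mean of $f(u,w)$ over $u\in W'$.
Then $\sum_w(q_w-p)\leq0$, and for all $w$ and all integers $j\geq1$,
\[
\E\min(j,Y_w)\leq\psi_j+\psi_j'\cdot(q_w-p).
\]
\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq:deg}).
A concave function $F$ on the non-negative integers satisfies $F(\xi)\leq F(0)+\xi(F(1)-F(0))$.
So if $q_w\leq1$, replacing each $f(u_i,w)$ in turn by a Bernoulli variable of mean $q_w$ cannot decrease the expectation, which is thus at most $\psi_j(q_w)$.
Since $\psi_j$ is concave on $[0,1]$, it lies below its tangent at $p$.

If $q_w>1$ and $j\leq2$, the expectation is at most $j=\psi_j(1)$, and the tangent has non-negative slope.
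If $j\geq3$, the claimed bound is $3q_w=\E Y_w$.\qed
\end{proof}

Lemma~\ref{lem:thr} involves a maximum of two quantities, so bounding their means over one set is not enough.
We therefore find a large set $W$ such that the bounds hold for \emph{every} non-empty $W'\subseteq W$.

\begin{proposition}[Even Size]\label{prop:even}
Under the assumptions of this subsection, $n$ is not even.
\end{proposition}
\begin{proof}
Suppose that $n$ is even.
Let $V_0,V_1,V_2$ be the sets of literals with $X_w=0$, $X_w=1$ and $X_w\geq2$, and let $n_i=|V_i|$. Then $n_1+2n_2\leq a$, and so $n_0\geq(1-p)n$.
Let $W$ be the set of admissible $u$ with $f(u,V_0)\leq pn_0+0.002n$.
The mean of $f(u,V_0)$ over $V$ is at most $pn_0$, so Markov's inequality gives $|W|=\Omega(n)$.

Sample from any non-empty $W'\subseteq W$ as in Lemma~\ref{lem:avg}, and put $d_i=\sum_{w\in V_i}(q_w-p)$.
Then $d_0\leq0.002n$ and $d_0+d_1\leq pn_2$. Also $0\leq\psi_1'\leq\psi_2'\leq3$. First,
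\begin{align*}
\E Z_1&\leq n-n_0+n_0\psi_1+\psi_1'd_0-n/2\\
&\leq n\bigl(\tfrac12-(1-p)^4+0.006\bigr)\leq a-0.02n,
\end{align*}
because $p+(1-p)^4\geq1-\frac34\cdot4^{-1/3}>0.527$.
Next, using the identity $p\psi_1'=2\psi_1-\psi_2$,
\begin{align*}
\E Z_2&\leq n_0\psi_2+n_1(1+\psi_1)+2n_2+\psi_1'(d_0+d_1)+(\psi_2'-\psi_1')d_0-n\\
&\leq n\psi_2+(n_1+2n_2)(1+\psi_1-\psi_2)-0.994n\\
&\leq n(4p-4p^3+2p^4-0.994)\leq a-0.02n,
\end{align*}
because $3p-4p^3+2p^4<0.963$ for $0\leq p\leq0.38$.

By Lemma~\ref{lem:thr}, we can colour each three-element subset of $W$ with a $\lambda\in\{1,2\}$ such that $Z_\lambda>a-ck$.
By Ramsey's theorem for triples \cite{ramsey}, for large $a$ there is a set $W'\subseteq W$ of size $1000$ whose triples all have the same colour $\lambda$.
Three samples from $W'$ are distinct with probability at least $0.997$, and always $Z_\lambda\geq-n-2$.
So $\E Z_\lambda\geq a-ck-0.003(a+n+2)>a-0.02n$, a contradiction.\qed
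\end{proof}

\begin{proposition}[Odd Size]\label{prop:odd}
Under the assumptions of this subsection, if $n$ is odd then $n\leq\kappa a+O(k)$.
\end{proposition}
\begin{proof}
Put $\gamma_w=\psi'_{X_w+1}-\psi_1'$. This equals $0$, $6p-6p^2$ or $6p-3p^2$ according as $X_w=0$, $X_w=1$ or $X_w\geq2$.
Let $m=p\sum_w\gamma_w$, so that $m\leq a$. Let $W$ be the set of admissible $u$ with
\begin{equation}\label{eq:W}
\sum_w\gamma_wf(u,w)\leq m+k .
\end{equation}
The left-hand side has mean at most $m$ over $V$.
By Markov's inequality at least $nk/(m+k)\geq2k$ literals satisfy (\ref{eq:W}), so $|W|\geq k$.

Since $\psi_j$ is concave in $j$, we have $\sum_w\psi_{X_w+1}\leq n\psi_1+a(\psi_2-\psi_1)=n\zeta(p)$.
For samples from any non-empty $W'\subseteq W$, Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:Z1}
\begin{split}
\E Z_1&\leq n\zeta(p)+\psi_1'\sum_w(q_w-p)+\sum_w\gamma_w(q_w-p)-n/2\\
&\leq n\zeta(p)-n/2+k .
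\end{split}
\end{equation}

Let $s=|N(h)|$. By (\ref{eq:W}) and $1/49\leq p<0.38$, every $u\in W$ satisfies
\begin{equation}\label{eq:half}
f(u,N(h))\leq\frac{p(2-p)}{2-2p}\,s+O(k)\leq0.497s+O(k)\leq\tfrac12\max(s,a/2).
\end{equation}
We now choose a random triple from $W$ so that (\ref{eq:Z1}) holds and, with probability $1-O(k/a)$, its members are distinct and $Z_0\leq a-ck$.

If $s\leq a/2$, sample independently from $W$.
By (\ref{eq:half}), $Z_0\leq Y(N(h))\leq3a/4$ always holds. A repetition has probability at most $3/k=O(k/a)$.

If $s>a/2$, put $W_w=\{u\in W:f(u,w)=0\}$ for $w\in N(h)$.
By (\ref{eq:half}), each $u\in W$ lies in at least $s/2$ of these sets. By convexity, $\sum_w|W_w|^3\geq s|W|^3/8$.
Choose $(w,u_1,u_2,u_3)$ uniformly among the quadruples with $w\in N(h)$ and all $u_i\in W_w$.
Given $w$, the $u_i$ are independent and uniform on $W_w$, so (\ref{eq:Z1}) holds.
A repetition has probability at most $24/|W|=O(k/a)$.
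If a triple has $Z_0>a-ck$, then fewer than $ck$ literals $w\in N(h)$ have $Y_w=0$, so the triple belongs to fewer than $ck$ quadruples.
Such triples therefore have total probability at most $8ck/s=O(k/a)$.

In both cases Lemma~\ref{lem:thr} gives $Z_1>a-ck$ with probability $1-O(k/a)$.
Since always $Z_1\geq-n$, we get $\E Z_1\geq a-O(k)$.
Comparison with (\ref{eq:Z1}) yields $ng(p)\geq-O(k)$.
By (\ref{eq:slope}), $g(p)\leq p-p_*$. Hence $p_*n\leq a+O(k)$.\qed
\end{proof}

Propositions~\ref{prop:lower}, \ref{prop:even} and \ref{prop:odd} together give the main result.

\begin{theorem}[Optimal Body Size]\label{th:main}
For standard resolution modulo variable unification, the least $b$ such that $\HH{a,\infty}$ is reducible to $\HH{a,b}$ satisfies, as $a\to\infty$,
\[
\beta(a)=\left(1+\frac{1+\sqrt{2\sqrt2-1}}{\sqrt2}\right)a+O\bigl(\sqrt{a\log a}\bigr).
\]
\end{theorem}

\section{Reducibility of $\HH{3,\infty}$}
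\label{sec:three}

The conjecture in \cite[Sect.~7]{tc19} was prompted by the clause
\begin{align*}
P_0(x_1,x_2,x_3)\leftarrow{}&P_1(x_1,x_5,x_6),P_2(x_2,x_4,x_8),P_3(x_6,x_7,x_8),\\
&P_4(x_4,x_5,x_7),P_5(x_3,x_4,x_7).
\end{align*}
Standard resolution reduces this clause. With the arguments of each $P_i$ as above, suitable premises are
\[
P_0\leftarrow P_1,P_4,P_5,Q(x_1,x_2,x_6)\quad\text{and}\quad Q(x_1,x_2,x_6)\leftarrow P_1,P_2,P_3,P_4 .
\]
A different clause proves the conjecture.

\begin{proposition}[An Irreducible Triadic Clause]\label{prop:k33}
For $a=3$, the following clause is irreducible:
\begin{align*}
P_0(x_1,x_2,x_3)\leftarrow{}&P_1(x_4,x_5,x_6),P_2(x_7,x_8,x_9),\\
&P_3(x_1,x_4,x_7),P_4(x_2,x_5,x_8),P_5(x_3,x_6,x_9).
\end{align*}
\end{proposition}
\begin{proof}
This is $C_\Gamma$ for $\Gamma=K_{3,3}$. Suppose that it is reducible, and apply Corollary~\ref{cor:graph} with $n=6$.
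If some $|B_i|=2$, then $U_i=V\setminus B_i$ and $|E(U_i,B_i)|\geq4$.
Otherwise $B_1$ and $B_2$ partition $V$ into triples and $|U_i|\geq2$.
Each triple spans at most two of the nine edges, so at least five edges join $B_1$ to $B_2$. At most one of these has no end in $U_1\cup U_2$.
In both cases $|E(U_1,B_1)\cup E(U_2,B_2)|\geq4$, a contradiction.\qed
\end{proof}

\begin{theorem}[Triadic Body Size]\label{th:three}
$\beta(3)=5$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:k33}, it remains to exclude an irreducible $C$ with $n\geq7$ literals.
We use throughout that $|\partial K|\geq4$ for $2\leq|K|\leq n-2$ (Lemma~\ref{lem:cut}).

If a variable $x$ occurs in four or more literals, replace it by a new variable in two of them.
The result is connected, since otherwise $C$ has a set $K$ with $2\leq|K|\leq n-2$ and $\partial K=\{x\}$.
It is also irreducible, since $C$ is an instance of it of the same size.
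So we may assume that every variable is \emph{double} or \emph{triple}, that is, occurs in exactly two or three literals.
Then $G$ joins any two literals that share a variable.
Every literal has at least two variables, or else it and a neighbour would have at most three between them.

\emph{Step 1: all variables are double.}
Let $u,v$ be adjacent body literals, so that $|\partial\{u,v\}|\leq5$.
For the components $K$ of $G-u-v$, the sets $\partial K$ are disjoint subsets of $\partial\{u,v\}$.
Each has at least two elements, and at least four if $|K|\geq2$.
As $n\geq7$, it follows that $G-u-v$ is connected.
Apply Lemma~\ref{lem:split} with $B=\{u,v\}$, $U=A$ and $U'=\emptyset$. Since $C$ is irreducible, at least four variables are exposed:
\begin{quote}
$(*)$ At least four variables are either double and in exactly one of $u,v$, or triple and in both.
\end{quote}

Let a body literal $u$ contain a triple variable $x$.
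If $u$ shared a double variable with a body literal $v$, then $(*)$ would count at most three variables, whether or not $x$ occurs in $v$.
So every double variable of $u$ occurs in $h$. There is at most one, as otherwise $|\partial\{u,h\}|\leq2$.

Any triple variable occurs in two body literals $u,v$.
By $(*)$ and the previous paragraph, $u$ and $v$ share two triple variables, and each shares a double variable with $h$.
Then $|\partial\{u,v,h\}|\leq3$, a contradiction.

So all variables are double.
Applying $|\partial K|\geq4$ to adjacent pairs and to triangles shows that $G$ is cubic and triangle-free, and that its edges correspond bijectively to the variables.
In particular $n$ is even and $n\geq8$.

\emph{Step 2: a split with $U'=\emptyset$.}
Let $U$ be the vertex set of a four-cycle through $h$ if there is one, and let $U=N[h]$ otherwise.
Call the vertices outside $U$ that have a neighbour in $U$ \emph{terminals}.
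Each terminal has exactly one neighbour in $U$.
Otherwise we would find, in the first case, five vertices with at most three outgoing edges, and in the second, a four-cycle through $h$.
So there are four terminals in the first case and six in the second.

Take a spanning forest of $G-U$ in which each tree contains exactly one terminal, its root.
Suppose that three of the trees have at least $n/2-1$ vertices in total.
Let $B$ be their union and $A=V\setminus B$, so that $G[A]$ is connected. Let $R$ contain one terminal from each component of $G[B]$.

While $|B|>n/2-1\geq3$, some component of $G[B]$ has more than one vertex.
Its member of $R$ is not a cut vertex of $G$, so a candidate exists, and Lemma~\ref{lem:grow} moves one vertex from $B$ to $A$.
When $|B|=n/2-1$, we have a split with $U'=\emptyset$.
The set $S$ of edges between $U$ and $B$ has at most three elements, contains the exposed variables, and meets every part.
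This contradicts Lemma~\ref{lem:split}.

Hence, in every such forest, any three trees have at most $n/2-2=(n-4)/2$ vertices in total.
This is impossible with four trees. With six trees, it forces all six to have the same size.
If a non-root vertex had a neighbour in another tree, we could move its subtree to that tree and obtain unequal sizes.
So the non-root vertices of a tree have all their neighbours in that tree. As $G$ has no cut vertex, there are no non-root vertices.

\emph{Step 3: the remaining case.}
We now have $n=10$, and $G-N[h]$ is 2-regular and triangle-free, hence a cycle $c_1\dots c_6$.
Name the neighbours of $h$ as $u_1,u_2,u_3$ so that $u_1c_1$ and $u_2c_2$ are edges. This is possible because $G$ is triangle-free.
Consider the split
\[
A=\{h,u_1,u_2,c_1,c_2\},\quad B=V\setminus A,\quad U=\{h,u_1\},\quad U'=\{u_3,c_4\}.
\]
Both sides are connected.
The exposed variables are the edge $hu_3$, one edge at $u_1$, and at most one edge at $c_4$.
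So $C$ is reducible by Lemma~\ref{lem:split}, a contradiction.\qed
\end{proof}

\section{Restriction to Weaker Inference Rules}
\label{sec:weak}

Our lower bounds hold for every restriction of Definition~\ref{def:inf}.
In particular, Proposition~\ref{prop:k33} also proves the conjecture of \cite{tc19} for SLD-resolution.
The upper bounds do not carry over.
Without factoring, the cut argument that \cite{tc19} uses for dyadic clauses extends to all higher arities.

\begin{proposition}[No Factoring]\label{prop:sld}
Let $a\geq3$. If inferences may not merge non-pivot literals, then $\HH{a,\infty}$ contains irreducible clauses of unbounded body size.
\end{proposition}
\begin{proof}
In Lemma~\ref{lem:pend}, $M_1$ and $M_2$ now partition $V$ into sets of size at least two. For a clause $C_\Gamma$, every edge between them is pending.
Let $d=a-2$, and let $\Gamma$ be the Cartesian product of $K_{d,d}$ with a cycle of length $m\geq4$. This graph is $a$-regular.

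Suppose that the partition divides $i$ of the $m$ copies of $K_{d,d}$ and $j$ of the $2d$ copies of the cycle.
Since $K_{d,d}$ is $d$-edge-connected, at least $id+2j$ edges are pending.
If $i=0$ then $j=2d$, and if $j=0$ then $i=m$. If $i=j=1$, then one side is a single vertex, which is excluded.
So $id+2j\geq\min(4d,2d+2,d+4)>a$.\qed
\end{proof}

Next we keep factoring but drop the final unification of variables.
Call an inference \emph{strict} if, up to renaming, $\sigma$ is a composition of most general unifiers of the literals that are factored or resolved upon.

Let $\Gamma$ be an $a$-regular graph on $n$ vertices whose adjacency eigenvalues, apart from one eigenvalue $a$, have absolute value at most $\theta a$, where $\theta<1$. We use three known facts.
\begin{itemize}
\item Two disjoint vertex sets of size $s$ are joined by at least $as^2/n-\theta as(1-s/n)$ edges \cite{ks06}.
\item For a non-empty vertex set $B$, at least $|B|/(\theta^2+(1-\theta^2)|B|/n)$ vertices have a neighbour in $B$ \cite{tanner}.
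\item For fixed $a\geq3$, $\theta>2\sqrt{a-1}/a$ and $\ell$, there are arbitrarily large such graphs of girth greater than $\ell$. Indeed, a random $a$-regular graph satisfies the eigenvalue bound with probability tending to one \cite{friedman}, and the girth bound with probability bounded away from zero \cite{bollobas}.
\end{itemize}

\begin{theorem}[Strict Inferences]\label{th:strict}
Let $a\geq15$. If only strict inferences are allowed, then $\HH{a,\infty}$ contains irreducible clauses of unbounded body size.
\end{theorem}
\begin{proof}
As $a\geq15$, we can fix $\theta$ with $2\sqrt{a-1}/a<\theta<1/2$.
Define $\varepsilon>0$ by $3/(1+2\theta^2)=2+\varepsilon$.
Take a large graph $\Gamma$ as above with girth greater than $2a/\varepsilon+a$.
Suppose that a strict inference reduces $C_\Gamma$.
Let $B_i$ be the set of literals absent from $M_i$, with $2\leq|B_1|\leq|B_2|$.

An edge $x$ between $B_1$ and $B_2$ has preimages under $\sigma$ in both premises.
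By strictness, these can be identified only if a literal of $C_1$ and a literal of $C_2$ are unified to a literal containing $x$.
Neither end of $x$ lies in both $M_1$ and $M_2$, so $x$ occurs in the pivot.
Hence $|E(B_1,B_2)|\leq a$.
By the first fact, two disjoint sets of size $\lceil n/3\rceil$ are joined by at least $(1-2\theta)an/9-O(a)>a$ edges. So $|B_1|\leq n/3$.

Let $D$ be the set of vertices outside $B_1$ with a neighbour in $B_1$.
Each member of $D$ of multiplicity one in $M_1$ gives its own pending edge, so there are at most $a$ of them.
Thus $n-|B_1|+|D|-a\leq|M_1|\leq n-2$, that is,
\begin{equation}\label{eq:D}
|D|\leq|B_1|+a-2 .
\end{equation}
The second fact gives $|B_1|+|D|\geq(2+\varepsilon)|B_1|$.
Hence $|B_1|\leq a/\varepsilon$ and $|B_1\cup D|\leq2a/\varepsilon+a$, so $B_1\cup D$ induces a forest.
This forest has at least $a|B_1|-(|B_1|-1)$ edges and at most $|B_1|+|D|-1$.
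Therefore $|D|\geq(a-2)|B_1|+2$, which contradicts (\ref{eq:D}) since $|B_1|\geq2$.\qed
\end{proof}

Table~\ref{tab:sum} collects the results.

\begin{table}[t]
\centering
\caption{The least $b$ such that $\HH{a,\infty}$ is reducible to $\HH{a,b}$, modulo variable unification. ``None'' means that no finite $b$ exists. With strict inferences, no finite $b$ exists for $a\geq15$.}
\label{tab:sum}
\begin{tabular}{|c|c|c|}
\hline
Arity & SLD-resolution & Standard resolution\\
\hline
$a=2$ & none \cite{tc19} & $2$ \cite{tc19}\\
$a=3$ & none & $5$\\
$a\geq4$ & none & at most $48a+41$\\
$a\to\infty$ & none & $\kappa a+O(\sqrt{a\log a})$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The reducibility of dyadic 2-connected clauses by standard resolution, modulo variable unification, extends to every arity.
The body size must grow, however. It is five for triadic clauses and asymptotically $2.663\ldots$ times the arity.
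Without factoring there is no finite bound for any $a\geq3$, and without variable unification there is none for $a\geq15$.
An ILP system that builds all templates of such arities from shorter ones, starting from a finite set, therefore cannot rely on SLD-resolution or on strict inferences alone.

Two questions remain open: the exact value of $\beta(a)$ for $a\geq4$, and whether strict inferences give a finite bound for any $a$ with $3\leq a\leq14$.

\end{document}
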